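\documentclass[11pt]{amsart}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\ai}{\mathfrak a}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cV}{\mathcal V}
\newcommand{\cH}{\mathcal H}
\newcommand{\cX}{\mathcal X}
\newcommand{\eps}{\varepsilon}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\begin{document}
\title{An exact stochastic Airy operator for finite Hermite beta ensembles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We show that for every $\beta>0$ and every $n$, the rescaled Hermite $\beta$-ensemble is exactly the spectrum of the stochastic Airy operator with one extra potential. This potential depends on the spectral parameter and is a perfect square. As a result, the whole ensemble and the Airy$_\beta$ point process $\ai_1>\ai_2>\cdots$ can be coupled so that, with $N=n+\frac12$, almost surely
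\[
N^{1/6}\big(\lambda_k-2\sqrt N\big)\le \ai_k\qquad\text{for all }k\le n .
\]
The same coupling is a strong approximation. For fixed $\beta$, the difference between the two sides is $\beta^{-1}N^{-1/3}+O(k^{2/3}n^{-1/2}+k^{4/3}n^{-2/3})$ for all $k\le n$ at once, with a random constant that has stretched exponential tails. In particular the top $o(n^{2/5})$ eigenvalues match the Airy$_\beta$ points to within a vanishing fraction of the typical spacing. We show that, in this scaling, no coupling achieves this in mean on a larger range.
\end{abstract}

\keywords{Beta ensembles, stochastic Airy operator, stochastic domination, strong approximation}
\subjclass[2020]{60B20, 60H25, 60E15}
\maketitle

\section{Introduction and main results}

For $\beta>0$, the Hermite $\beta$-ensemble is the random vector $\lambda_1>\lambda_2>\dots>\lambda_n$ with density
\begin{align}\label{eq:density}
\frac1{Z_n^\beta}\prod_{k=1}^n e^{-\frac\beta4\lambda_k^2}\prod_{j<k}|\lambda_j-\lambda_k|^\beta .
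\end{align}
The cases $\beta=1,2,4$ are the spectra of the GOE, GUE and GSE. The behaviour of the largest points as $n\to\infty$ is governed by the stochastic Airy operator (SAO)
\begin{align*}
S_\beta:=-\frac{d^2}{dx^2}+x+\frac2{\sqrt\beta}\,b'_x
\end{align*}
on $[0,\infty)$, with Dirichlet condition at $0$. Here $b$ is a standard Brownian motion.

We recall its definition from \cite[Section 2]{RRV11}. Write $\|\cdot\|$ for the $L^2$ norm. Let $L^*$ be the space of functions with $f(0)=0$ and $\|f\|_*^2:=\int_0^\infty\big(f'^2+(1+x)f^2\big)dx<\infty$. For compactly supported $f\in L^*$ put
\begin{align*}
\cQ(f):=\int_0^\infty\Big(f'^2+xf^2-\frac2{\sqrt\beta}\,b\,(f^2)'\Big)dx .
\end{align*}
Almost surely $\cQ$ extends continuously to $L^*$, where it is closed and bounded below. The associated operator $S_\beta$ has discrete spectrum $\Lambda_1<\Lambda_2<\cdots$, given by the min-max principle. The points $\ai_k:=-\Lambda_k$ form the Airy$_\beta$ point process, and $\ai_1$ has the Tracy-Widom distribution $TW_\beta$. Following a prediction of Edelman and Sutton \cite{ES07}, Ram\'irez, Rider and Vir\'ag \cite{RRV11} proved that $n^{1/6}(\lambda_k-2\sqrt n)$ converges in law to $\ai_k$, jointly for finitely many $k$.

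The operator is well suited to stochastic comparison, since one inequality between quadratic forms orders all the eigenvalues. Pedreira \cite{VP22} used it to compare the limits for different $\beta$. Baslingker \cite{B23} proved a finite $n$ version of this comparison from the tridiagonal model of Dumitriu and Edelman \cite{DE02}, and pointed out that the argument reaches only $\lambda_1$. This raises the question of whether the finite ensemble itself has a description on $L^*$, so that all its points can be compared with those of the limit. In this article we give such a description.

\subsection{An exact operator for finite $n$:}
Throughout, $N:=n+\frac12$. For a parameter $\alpha>0$ and a continuous function $x\mapsto Z_x$, define
\begin{align}\label{eq:general}
\xi_k:=\alpha^{1/3}\Big(\lambda_k-\alpha-\frac N\alpha\Big),\qquad
R_s(x):=\alpha^{-2/3}\Big(Z_x-\frac{N-\alpha^2}{2\alpha}-\frac{x+s}{2\alpha^{1/3}}\Big)^2 .
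\end{align}
The main case is $\alpha=\sqrt N$, where
\begin{align}\label{eq:main case}
\xi_k=N^{1/6}\big(\lambda_k-2\sqrt N\big),\qquad R_s(x)=N^{-1/3}\Big(Z_x-\frac{x+s}{2N^{1/6}}\Big)^2 .
\end{align}
For $s\in\R$ consider the equation $(S_\beta+R_s)\psi=-s\psi$ on $[0,\infty)$, that is,
\begin{align}\label{eq:equation}
-\psi''+\Big(x+\frac2{\sqrt\beta}\,b'_x+R_s(x)\Big)\psi=-s\psi .
\end{align}
A solution is a $C^1$ function $\psi$ such that $\psi'-\frac2{\sqrt\beta}b\psi$ is $C^1$ with derivative $(x+s+R_s)\psi-\frac2{\sqrt\beta}b\psi'$. Our first main result is the following.

\begin{theorem}\label{thm:exact}
Let $\beta>0$, $n\ge1$ and $\alpha>0$. One can define on one probability space a vector $(\lambda_k)$ with density \eqref{eq:density}, a standard Brownian motion $b$, and a continuous stationary process $Z$ with $Z_x\sim N(0,1/\beta)$, such that almost surely the following hold for all $s\in\R$.
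\begin{enumerate}
\item Equation \eqref{eq:equation} has a non-zero square integrable solution $\psi_s$, unique up to a constant factor.
\item $\psi_s(0)=0$ if and only if $s\in\{\xi_1,\dots,\xi_n\}$.
\item $\psi_s$ has exactly $\#\{k:\xi_k>s\}$ zeros in $(0,\infty)$.
\end{enumerate}
\end{theorem}

Thus the Dirichlet eigenvalues $s$ of \eqref{eq:equation} are the $n$ rescaled points of the ensemble, and deleting $R_s$ gives the Airy$_\beta$ process. The process $Z$ is one coordinate of an explicit diffusion in dimension $2n+1$. It is not independent of $b$, and only its one-point marginals are claimed to be Gaussian. The value $\psi_s(0)$ will be the characteristic polynomial of the ensemble.

\subsection{Stochastic domination of the whole spectrum:}
From now on the $\ai_k$ are built from the Brownian motion of Theorem \ref{thm:exact}. As $R_s\ge0$, we obtain the following.

\begin{theorem}\label{thm:dom}
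Let $\beta>0$, $n\ge1$ and $\alpha>0$. In the coupling of Theorem \ref{thm:exact}, almost surely $\xi_k\le\ai_k$ for all $k\le n$. Equivalently,
\begin{align*}
\lambda_k\ \le\ \alpha+\frac{n+\frac12}{\alpha}+\alpha^{-1/3}\,\ai_k\qquad\text{for all }k\le n .
\end{align*}
\end{theorem}

So $\E F(\xi_1,\dots,\xi_n)\le\E F(\ai_1,\dots,\ai_n)$ for every bounded measurable $F$ that is increasing in each coordinate. Upper bounds on increasing events therefore pass from the limit to every $n$ with no error term. Here is one example.

\begin{corollary}\label{cor:tail}
For all $\beta>0$, $1\le k\le n$ and $t\in\R$,
\begin{align*}
\P\big(\lambda_k>2\sqrt N+tN^{-1/6}\big)\le\P(TW_\beta\ge t)^k .
\end{align*}
\end{corollary}

\subsection{Strong approximation:}
Since Theorem \ref{thm:exact} is an identity, it also tells us how far $\xi_k$ lies below $\ai_k$. In the next two results $\alpha=\sqrt N$, so that $\xi_k$ is given by \eqref{eq:main case}. The letters $c,C$ denote positive constants that depend only on $\beta$.

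\begin{theorem}\label{thm:strong}
Let $\beta>0$. In the coupling of Theorem \ref{thm:exact} there is, for each $n\ge1$, a random variable $K_n$ with $\P(K_n>v)\le C\exp(-v^c)$ for all $v>0$, such that almost surely
\begin{align*}
\Big|\,\ai_k-\xi_k-\frac1{\beta N^{1/3}}\Big|\le K_n\Big(\frac{k^{2/3}}{N^{1/2}}+\frac{k^{4/3}}{N^{2/3}}\Big)\qquad\text{for all }k\le n .
\end{align*}
\end{theorem}

For fixed $k$ the error is therefore $O(n^{-1/2})$ after a deterministic shift. For large $k$ the error should be compared with $k^{-1/3}$, the typical spacing near $\ai_k$.

\begin{theorem}\label{thm:optimal}
Let $\beta>0$. Among all couplings of the ensemble with the Airy$_\beta$ process, the coupling of Theorem \ref{thm:exact} minimizes $\E|\ai_k-\xi_k|$ for every $k\le n$. For $n\ge n_0(\beta)$ and all $k\le n$,
\begin{align}\label{eq:order}
c\big(n^{-1/3}+k^{4/3}n^{-2/3}\big)\le\E|\ai_k-\xi_k|\le C\big(n^{-1/3}+k^{4/3}n^{-2/3}\big).
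\end{align}
Given integers $1\le m_n\le n$, there exist couplings with $\E\max_{k\le m_n}k^{1/3}|\ai_k-\xi_k|\to0$ if and only if $m_n=o(n^{2/5})$.
\end{theorem}

\begin{remark}
We may use one Brownian motion for all $n$, by taking the couplings to be conditionally independent given $b$. By the Borel-Cantelli lemma, $K_n\le(\log n)^C$ for all large $n$. Hence almost surely
\[
\ai_k=\lim_{n\to\infty}\xi_k^{(n)}=\sup_{n\ge k}\xi_k^{(n)}\qquad\text{for every }k.
\]
Our proofs do not use the convergence theorem of \cite{RRV11}, so this also gives a new proof of its Hermite case.
\end{remark}

\begin{remark}
By Theorem \ref{thm:strong}, for fixed $r\in\R$ the mean of $(n+r)^{1/6}(\lambda_1-2\sqrt{n+r})$ is
\[
\E[TW_\beta]+\Big(\frac12-\frac1\beta-r\Big)n^{-1/3}+O(n^{-1/2}).
\]
So domination fails for large $n$ if $N$ is replaced by $n+r$ with $r<\frac12-\frac1\beta$. In particular $\frac12$ is the smallest constant that works for all $\beta$. We do not claim that it is the smallest for a given $\beta$, or that the rate $n^{-1/2}$ after the shift is optimal.
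\end{remark}

\subsection{Motivation and known results:}
As $\beta\to\infty$, the $\lambda_k$ become the zeros of the Hermite polynomial and the $\ai_k$ become the zeros of the Airy function. In this limit \eqref{eq:equation} is the differential equation of the Hermite function. Theorem \ref{thm:dom} with $\alpha=\sqrt N$ then reduces to a classical inequality, proved by Sturm comparison in Szeg\H o's book \cite[Theorem 6.32]{Sz}. Theorem \ref{thm:exact} shows that the same comparison can be made pathwise at every $\beta$.

Several quantitative couplings with SAO have been built from the tridiagonal model. Lambert and Paquette \cite{LP} approximate the characteristic polynomial near the edge with error $n^{-1/6+o(1)}$. Zhong \cite{Zh} couples the top $k$ eigenvalues for $k$ up to a small power of $n$. Kwak \cite{Kw} couples the inverses with Hilbert-Schmidt error of order $n^{-1/6}$, which is optimal in that norm, and treats uniformly convex polynomial potentials as well. For a fixed eigenvalue this norm bound gives an error $O(n^{-1/6})$, to be compared with $O(n^{-1/2})$ in Theorem \ref{thm:strong}. The centering $n+\frac12-\frac1\beta$ agrees with the one known to give distributional errors of order $n^{-2/3}$. See \cite{JM12} for $\lambda_1$ with $\beta=1,2$, and \cite{FT19} for the density with even $\beta$.

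Finite $n$ tail bounds for $\lambda_1$ with the right exponents are due to Ledoux and Rider \cite{LR10}, and the sharp constants were found in \cite{BBBK}. For $\lambda_k$, Baslingker \cite{B26} proves the upper tail bound $\exp(-\frac23\beta k(1-\delta)t^{3/2})$ for $\beta=1$ and $\beta\ge2$, for large $n$ and $1\ll t\ll n^{2/3}$. It is expected there to hold for all $\beta>0$. Since $\P(TW_\beta\ge t)=\exp(-\frac23\beta t^{3/2}(1+o(1)))$ by \cite{RRV11}, Corollary \ref{cor:tail} confirms this in the Hermite case.

The proof of Theorem \ref{thm:exact} rests on a deterministic flow that does not depend on $\beta$ and preserves every Hermite $\beta$-ensemble. Its ingredients have precedents. The interaction is that of Calogero's equations for the zeros of a moving polynomial \cite{Ca78}. Independent Gamma speeds also appear in the work of Gonzalez and Holcomb \cite{GH} on the eigenvalues of SAO restricted to $[t,\infty)$. The extra variable is a Nos\'e-Hoover thermostat \cite{No84,Ho85}, and we add noise to this variable alone, as in \cite{LNT09}. The key point here is that the characteristic polynomial solves a Schr\"odinger equation along the flow. The added noise becomes the white noise of SAO, and the friction that comes with it completes the square in $R_s$.

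\section{Proof of Theorem \ref{thm:exact}}\label{sec:exact}

Let $\cX$ be the set of $X=(\lambda,\gamma,\zeta)$ with $\lambda_1>\dots>\lambda_n$, $\gamma\in(0,\infty)^n$ and $\zeta\in\R$. Define
\begin{align*}
\cH(X):=\sum_i\frac{\lambda_i^2}2-2\sum_{i<j}\log(\lambda_i-\lambda_j)+\sum_i(\gamma_i-\log\gamma_i)+\zeta^2 .
\end{align*}
The sublevel sets of $\cH$ are compact subsets of $\cX$. Let $\mu$ be the probability measure proportional to
\[
e^{-\frac\beta2\cH}\,d\zeta\prod_i d\lambda_i\,\frac{d\gamma_i}{\gamma_i}.
\]
Under $\mu$, the vector $\lambda$ has density \eqref{eq:density}, each $\gamma_i$ is distributed as $\chi^2_\beta/\beta$, and $\zeta\sim N(0,1/\beta)$. These are all independent. Let $\cV$ be the vector field
\begin{align}\label{eq:flow}
\dot\lambda_i=1-\gamma_i,\qquad
\dot\gamma_i=\gamma_i\Big(\lambda_i-2\zeta-2\sum_{j\ne i}\frac{\gamma_j}{\lambda_i-\lambda_j}\Big),\qquad
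\dot\zeta=\sum_i(\gamma_i-1).
\end{align}
For $z\notin\{\lambda_1,\dots,\lambda_n\}$ put
\begin{align*}
W(z,X):=\sum_i\frac{\gamma_i}{z-\lambda_i}-\frac z2+\zeta .
\end{align*}

\begin{lemma}\label{lem:flow}
We have $\cV\cH=0$. The flow of $\cV$ exists for all time and preserves $\mu$. Moreover
\begin{align}\label{eq:riccati}
(\cV+\partial_z)W+W^2=\Big(\frac z2-\zeta\Big)^2-N .
\end{align}
\end{lemma}

\begin{proof}
Differentiating $\cH$ along \eqref{eq:flow} gives
\begin{align*}
\cV\cH&=\sum_i(\gamma_i-1)\Big[-\lambda_i+\sum_{j\ne i}\frac2{\lambda_i-\lambda_j}+\lambda_i-2\zeta-\sum_{j\ne i}\frac{2\gamma_j}{\lambda_i-\lambda_j}+2\zeta\Big]\\
&=-2\sum_{i\ne j}\frac{(\gamma_i-1)(\gamma_j-1)}{\lambda_i-\lambda_j},
\end{align*}
which vanishes by antisymmetry. So orbits stay in compact sets, and the flow exists for all time. In the coordinates $(\lambda_i,\log\gamma_i,\zeta)$, no component of $\cV$ depends on its own coordinate. Hence $\cV$ is divergence free in these coordinates, and the flow preserves $\mu$ by Liouville's theorem.

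Write $\Gamma=\sum_i\gamma_i$. From \eqref{eq:flow},
\begin{align*}
(\cV+\partial_z)W=-\sum_i\frac{\gamma_i^2}{(z-\lambda_i)^2}+\sum_i\frac{\dot\gamma_i}{z-\lambda_i}+\Gamma-N .
\end{align*}
The partial fraction expansion of $W^2$ is
\begin{align*}
W^2=\sum_i\frac{\gamma_i^2}{(z-\lambda_i)^2}+\sum_i\frac{\gamma_i}{z-\lambda_i}\Big(2\sum_{j\ne i}\frac{\gamma_j}{\lambda_i-\lambda_j}+2\zeta-\lambda_i\Big)-\Gamma+\Big(\frac z2-\zeta\Big)^2 .
\end{align*}
When we add the two displays, all the poles cancel and we get \eqref{eq:riccati}.
\end{proof}

We now run the flow backwards and add an Ornstein-Uhlenbeck term to $\zeta$. Let $\sigma:=2\sqrt{\alpha/\beta}$, let $\mathbf e$ be the unit vector in the $\zeta$ direction, and let $B$ be a standard Brownian motion. Consider
\begin{align}\label{eq:sde}
dX_\tau=-\cV(X_\tau)\,d\tau+\big(-2\alpha\zeta_\tau\,d\tau+\sigma\,dB_\tau\big)\mathbf e .
\end{align}
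The second part of the next lemma is a standard Feynman-Kac bound (see \cite[Appendix 1, Section 7]{KL}). It is needed only in Section \ref{sec:strong}.

\begin{lemma}\label{lem:sde}
Solutions of \eqref{eq:sde} stay in $\cX$ for all time, and $\mu$ is invariant. Further, suppose that $F:\R\to\R$ is continuous, $g>0$ is $C^2$, $\rho\in\R$, and
\[
\frac{\sigma^2}2g''-2\alpha\zeta g'+Fg=\rho g .
\]
Then the stationary solution satisfies $\E\exp\big(\int_0^TF(\zeta_\tau)\,d\tau\big)\le e^{\rho T}$ for all $T>0$.
\end{lemma}

\begin{proof}
The drift is smooth, so there is a unique local solution. By It\^o's formula and $\cV\cH=0$, the drift of $\cH(X_\tau)$ is $\sigma^2-4\alpha\zeta_\tau^2\le\sigma^2$. As $\cH$ has compact sublevel sets, there is no explosion.

Let $X_0\sim\mu$ be independent of $B$. Fix $T$ and let $h=T/m$. Define $X^h$, starting at $X_0$, as follows. On each interval $[jh,(j+1)h)$, freeze $(\lambda,\gamma)$ and let $d\zeta=-2\alpha\zeta\,d\tau+\sigma\,dB$. At time $(j+1)h$, apply the time $h$ flow $\Phi_h$ of $-\cV$. Both steps preserve $\mu$, so $X^h_T\sim\mu$.

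As long as $X^h$ stays in a fixed compact neighbourhood of $X([0,T])$, it satisfies the integral form of \eqref{eq:sde} up to an error $O(h+\omega(h))$. Here $\omega$ is the modulus of continuity of $B$ on $[0,T]$. The noise is additive, so Gronwall's lemma gives $X^h\to X$ uniformly on $[0,T]$, almost surely, as $m\to\infty$. Hence $X_T\sim\mu$.

For the last claim, let
\[
P_hG(\zeta):=\E_\zeta\Big[e^{\int_0^hF(\zeta_\tau)d\tau}G(\zeta_h)\Big]
\]
be the Feynman-Kac operator of the Ornstein-Uhlenbeck process. It preserves positivity and, by reversibility, is symmetric with respect to $N(0,1/\beta)$. Along that process $e^{\int_0^\tau(F-\rho)}g(\zeta_\tau)$ is a positive local martingale, so $P_hg\le e^{\rho h}g$. By the Cauchy-Schwarz inequality,
\[
(P_hG)^2\le e^{\rho h}g\,P_h(G^2/g).
\]
Integrating and using symmetry, we see that $P_h$ has $L^2$ norm at most $e^{\rho h}$. As $\mu$ is a product measure, the same bound holds on $L^2(\mu)$. The operator $U_hG:=G\circ\Phi_h$ is an isometry of $L^2(\mu)$. Therefore
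\begin{align*}
\E\exp\Big(\int_0^TF(\zeta^h_\tau)\,d\tau\Big)=\big\langle1,(P_hU_h)^m1\big\rangle_{L^2(\mu)}\le e^{\rho T}.
\end{align*}
Fatou's lemma completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:exact}]
Take a stationary solution $(X_\tau)_{\tau\in\R}$ of \eqref{eq:sde} with marginal $\mu$, together with its two-sided driving Brownian motion $B$. For $u\ge0$ set
\[
(\lambda(u),\gamma(u),\zeta(u)):=X_{-u},\qquad w(u):=B_{-u}-B_0 .
\]
Then $w$ is a standard Brownian motion. Since the noise in \eqref{eq:sde} is additive, the equation holds pathwise and can be read backwards. Thus $\lambda(u)$ and $\gamma(u)$ are $C^1$ and obey the first two equations of \eqref{eq:flow}. The function $\zeta-\sigma w$ is $C^1$, and
\begin{align}\label{eq:zeta}
\frac d{du}(\zeta-\sigma w)=\sum_i(\gamma_i-1)+2\alpha\zeta .
\end{align}
The objects in the theorem are
\begin{align*}
\lambda_k:=\lambda_k(0),\qquad b_x:=\alpha^{1/6}w(\alpha^{-1/3}x),\qquad Z_x:=\zeta(\alpha^{-1/3}x),
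\end{align*}
and they have the stated laws. Given $s\in\R$, put $y:=\alpha+N/\alpha+\alpha^{-1/3}s$, so that $\xi_k-s=\alpha^{1/3}(\lambda_k-y)$. Define
\begin{align*}
\Psi(u):=\exp\Big(\int_0^u\Big(\zeta(v)-\frac{y+v}2\Big)dv\Big)\prod_{i=1}^n\big(y+u-\lambda_i(u)\big),\qquad \psi_s(x):=\Psi(\alpha^{-1/3}x).
\end{align*}

\emph{Zeros and decay.} We have $\psi_s(0)=\prod_i(y-\lambda_i)$, which gives (2). The function
\[
\lambda_i(u)-u=\lambda_i-\int_0^u\gamma_i(v)\,dv
\]
is strictly decreasing. It tends to $-\infty$ in probability by stationarity, and hence almost surely. So the $i$-th factor of $\Psi$ has one zero in $(0,\infty)$ if $\lambda_i>y$, and none otherwise. Two factors never vanish together, as the $\lambda_i(u)$ are distinct. This gives (3). By the ergodic theorem, $\int_0^u\gamma_i$ and $\int_0^u\zeta$ are almost surely $O(u)$. Hence $|\Psi(u)|\le\exp(-u^2/4+O(u))$, and $\psi_s$ is square integrable. The null sets here do not depend on $s$.

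\emph{The equation.} Write $z=y+u$ and $p(u):=W(z,X_{-u})$. The derivative of $z-\lambda_i(u)$ is $\gamma_i(u)$. So $\Psi$ and $\Psi'-\sigma w\Psi$ are $C^1$ everywhere, and $\Psi'=p\Psi$ away from the zeros of $\Psi$. Away from these zeros, \eqref{eq:riccati} and \eqref{eq:zeta} give $(p-\sigma w)'=U-p^2$, where
\begin{align*}
U=\Big(\frac z2-\zeta\Big)^2-N+2\alpha\zeta=\big(\alpha z-\alpha^2-N\big)+\Big(\frac z2-\alpha-\zeta\Big)^2 .
\end{align*}
It follows that
\begin{align*}
(\Psi'-\sigma w\Psi)'=(U-p^2)\Psi+(p-\sigma w)p\Psi=U\Psi-\sigma w\Psi' .
\end{align*}
The equality of the two outer terms extends to the zeros by continuity. With $x=\alpha^{1/3}u$ we have
\[
\alpha^{-2/3}U=x+s+R_s(x),\qquad \alpha^{-1/3}\sigma w(u)=\frac2{\sqrt\beta}\,b_x .
\]
Thus $\psi_s$ solves \eqref{eq:equation}.

\emph{Uniqueness.} Equation \eqref{eq:equation} is a linear system for $(\psi,\psi'-\frac2{\sqrt\beta}b\psi)$, with a continuous coefficient matrix of trace zero. If a solution $\varphi$ is not a multiple of $\psi_s$, then their Wronskian is a non-zero constant, which we may take to be $1$. Beyond the last zero of $\psi_s$, the ratio $I=\varphi/\psi_s$ then satisfies $I'=\psi_s^{-2}$. So $I\to\infty$ and $\varphi^2=I^2/I'$. For large $L$, the Cauchy-Schwarz inequality gives
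\begin{align*}
1\le\int_L^{L+1}\varphi^2\,dx\int_L^{L+1}\frac{I'}{I^2}\,dx\le\frac1{I(L)}\int_L^{L+1}\varphi^2\,dx .
\end{align*}
Hence $\varphi$ is not square integrable. This proves (1).
\end{proof}

\section{Proof of Theorem \ref{thm:dom}}

We first turn Theorem \ref{thm:exact} into two variational inequalities. Let $E_k$ be the span of the first $k$ eigenfunctions of $S_\beta$.

\begin{proposition}\label{prop:var}
Almost surely the following hold for all $k\le n$ and $s\in\R$.
\begin{enumerate}
\item[(a)] If $s<\xi_k$ and $\delta>0$, there is a compactly supported $f\in L^*$ with $\|f\|=1$ such that
\[
\cQ(f)\ge-\ai_k\qquad\text{and}\qquad \cQ(f)+s+\int_0^\infty R_sf^2\,dx\le\delta .
\]
\item[(b)] If $s\ge\xi_k$, there is $f\in E_k$ with $\|f\|=1$ such that $\ai_k-s\le\int_0^\infty R_sf^2\,dx$.
\end{enumerate}
\end{proposition}

\begin{proof}
Write $\psi=\psi_s$ and $\cQ_s(f):=\cQ(f)+\int(s+R_s)f^2$. Integrating \eqref{eq:equation} by parts, we get for every compactly supported $g\in L^*$
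\begin{align*}
\int_0^\infty\Big(\psi'g'+(x+s+R_s)\psi g-\frac2{\sqrt\beta}\,b\,(\psi g)'\Big)dx=0 .
\end{align*}
Let $J$ be a component of $\{x>0:\psi(x)\ne0\}$. Let $h\in H^1(J)$ have bounded support, and suppose that $h\psi$ vanishes at the finite endpoints of $J$. Take $g=h^2\psi\mathbf 1_J$ and use $((h\psi)')^2=\psi'(h^2\psi)'+h'^2\psi^2$. This gives
\begin{align}\label{eq:ground}
\cQ_s(h\psi\mathbf 1_J)=\int_Jh'^2\psi^2\,dx .
\end{align}
Below, $h_L$ is equal to $1$ on $[0,L]$, equal to $0$ on $[L+1,\infty)$, and linear in between.

(a) By Theorem \ref{thm:exact}, $\psi$ has at least $k$ zeros in $(0,\infty)$. So there are $k$ components $J$ whose left endpoint is a zero of $\psi$. Consider the corresponding functions $h_L\psi\mathbf 1_J$. As $L\to\infty$ their norms stay bounded below, while by \eqref{eq:ground} their $\cQ_s$ values are at most $\int_L^{L+1}\psi^2\to0$. They live on disjoint intervals, so for large $L$ we have $\cQ_s(f)\le\delta\|f\|^2$ on their $k$-dimensional span. By the min-max principle, this span contains a unit vector $f$ with $\cQ(f)\ge\Lambda_k=-\ai_k$.

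(b) Now $\psi$ has at most $k-1$ zeros in $(0,\infty)$. So some unit vector $f\in E_k$ vanishes at all of them. We can approximate $h_Lf$ in $H^1$ by functions supported in $[0,L+1]$ that vanish near $0$ and near these zeros. Such functions are of the form $h\psi$, so \eqref{eq:ground} gives $\cQ_s(h_Lf)\ge0$. As $L\to\infty$ we have $h_Lf\to f$ in $L^*$. Since $R_s\ge0$, we get
\[
0\le\cQ(f)+s+\int_0^\infty R_sf^2\,dx .
\]
It remains to note that $\cQ(f)\le\Lambda_k=-\ai_k$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:dom}]
As $R_s\ge0$, Proposition \ref{prop:var}(a) gives $s\le\ai_k+\delta$ whenever $s<\xi_k$ and $\delta>0$. Let $s\uparrow\xi_k$ and $\delta\downarrow0$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:tail}]
By Theorem \ref{thm:dom}, the probability is at most $\P(\ai_k>t)$. Start the diffusion $dp=(x-p^2)\,dx+\frac2{\sqrt\beta}\,db$ from $+\infty$ at time $x_0$, and let $\kappa(x_0,\cdot)$ be the law of its blow-up time. By \cite[Theorem 1.2]{RRV11}, we have $\kappa(x_0,\R)=\P(TW_\beta\ge x_0)$ and
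\begin{align*}
\P(\ai_k>t)=\int_{\R^k}\kappa(t,dx_1)\,\kappa(x_1,dx_2)\cdots\kappa(x_{k-1},dx_k).
\end{align*}
In this integral all the $x_i$ are at least $t$. So each of the $k$ kernels has mass at most $\P(TW_\beta\ge t)$ on $\R$.
\end{proof}

\section{Proof of Theorem \ref{thm:strong}}\label{sec:strong}

In this section $\alpha=\sqrt N$ and $\eps:=N^{-1/3}=\alpha^{-2/3}<1$. The process $Z$ oscillates rapidly, so $Z^2$ acts on $L^*$ almost like its mean $1/\beta$. To make this precise, define
\begin{align*}
Y_1(x):=\eps^{-1/2}\int_0^xZ_v\,dv,\qquad Y_2(x):=\eps^{-1/2}\int_0^x\Big(Z_v^2-\frac1\beta\Big)dv .
\end{align*}
Expanding the square in \eqref{eq:main case}, we get
\begin{align}\label{eq:expand}
R_s(x)=\frac\eps\beta+\eps^{3/2}Y_2'(x)-\eps^2(x+s)Y_1'(x)+\frac{\eps^2}4(x+s)^2 .
\end{align}
For a continuous function $Y$ and an integer $j\ge0$, let $I_j:=[j,j+1]$ and
\[
D_j(Y):=|Y(j+1)-Y(j)|+\|Y-Y(j)\|_{L^2(I_j)} .
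\]
All our estimates are in terms of the single random variable
\begin{align*}
\Xi:=1+\frac{\max_i|\lambda_i|}{\sqrt N}+\sup_{j\ge0}\frac{D_j(b)+D_j(Y_1)+D_j(Y_2)}{(1+j)^{1/8}} .
\end{align*}

\begin{lemma}\label{lem:Xi}
We have $\P(\Xi>v)\le Ce^{-cv}$ for all $v>0$ and $n\ge1$.
\end{lemma}

\begin{proof}
We apply Lemma \ref{lem:sde} twice. For $F=q\zeta$, take $g=e^{q\zeta/(2\alpha)}$. This gives $\rho=q^2/(2\alpha\beta)$.

For $F=q(\zeta^2-1/\beta)$ with $|q|\le\alpha\beta/2$, take $g=e^{r\zeta^2}$, where $r\le\beta/4$ solves $q=4\alpha r(1-2r/\beta)$. Then $|r|\le|q|/(2\alpha)$, and
\[
\rho=\frac{8\alpha r^2}{\beta^2}\le\frac{2q^2}{\alpha\beta^2}.
\]
Now change variables to $x=\alpha^{1/3}u$, and replace $q$ by $\alpha^{2/3}q$. For $|x-x'|\le1$ and $|q|\le\beta/2$ we obtain
\begin{align*}
\E e^{q(Y_1(x)-Y_1(x'))}\le e^{q^2/(2\beta)},\qquad \E e^{q(Y_2(x)-Y_2(x'))}\le e^{2q^2/\beta^2}.
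\end{align*}
So for $Y\in\{b,Y_1,Y_2\}$, such increments have $L^p(\P)$ norm at most $Cp$ for all $p\ge2$. By Minkowski's inequality the same is true of $D_j(Y)$. Hence $\P(D_j(Y)>v)\le Ce^{-cv}$, and a union bound over $j$ controls the supremum in $\Xi$.

By \cite{DE02}, the points $\sqrt\beta\lambda_i$ are distributed as the eigenvalues of a symmetric tridiagonal matrix with $N(0,2)$ diagonal entries and $\chi_{\beta(n-i)}$ off-diagonal entries. Its norm is at most three times its largest entry in absolute value. The Chernoff bound $\P(\chi_m>\sqrt m+v)\le e^{-v^2/2}$ and a union bound then control $\max_i|\lambda_i|/\sqrt N$.
\end{proof}

For $f\in L^*$ put $e_j(f):=\int_{I_j}(f'^2+(1+x)f^2)\,dx$, so that $\sum_je_j(f)=\|f\|_*^2$. The next lemma is a variant of the form bound in \cite[Section 2]{RRV11}. Integrals against $dY$ are defined by integration by parts.

\begin{lemma}\label{lem:form}
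Let $Y\in\{b,Y_1,Y_2\}$ and $f\in L^*$. If $\phi$ is $C^1$ and $|\phi|,|\phi'|\le M$ on $I_j$, then
\begin{align*}
\Big|\int_{I_j}\phi f^2\,dY\Big|\le7M\,\Xi\Big(\int_{I_j}f^2\,dx\Big)^{1/8}e_j(f)^{7/8}\le7M\,\Xi\,e_j(f).
\end{align*}
\end{lemma}

\begin{proof}
Let $m=\int_{I_j}f^2$ and $e=e_j(f)$, so that $(1+j)m\le e$. On $I_j$ we have $f^2\le m+2\sqrt{me}\le3\sqrt{me}$. For $g=\phi f^2$ it follows that both $|g(j+1)|$ and $\|g'\|_{L^2(I_j)}$ are at most $7Mm^{1/4}e^{3/4}$. Now
\begin{align*}
\int_{I_j}g\,dY=g(j+1)\big(Y(j+1)-Y(j)\big)-\int_{I_j}\big(Y-Y(j)\big)g'\,dx .
\end{align*}
In absolute value this is at most $7M\,\Xi\,(1+j)^{1/8}m^{1/4}e^{3/4}\le7M\,\Xi\,m^{1/8}e^{7/8}$.
\end{proof}

We record two consequences. Take $Y=b$ and $\phi=1$, sum over $j$, and use the inequalities of H\"older and Young. This gives
\begin{align}\label{eq:coercive}
\tfrac12\|f\|_*^2-C\Xi^8\|f\|^2\le\cQ(f)\le\tfrac32\|f\|_*^2+C\Xi^8\|f\|^2,\qquad f\in L^* .
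\end{align}
Applying the lemma to the two middle terms of \eqref{eq:expand} gives
\begin{align}\label{eq:local}
\Big|\int_{I_j}\Big(R_s-\frac\eps\beta-\frac{\eps^2}4(x+s)^2\Big)f^2\,dx\Big|\le7\,\Xi\Big(\eps^{3/2}+\eps^2\big(|s|+j+1\big)\Big)e_j(f).
\end{align}

\begin{proof}[Proof of Theorem \ref{thm:strong}]
We write $A\lesssim A'$ if $A\le C\Xi^CA'$. The letter $K$ denotes a quantity of the form $C\Xi^C$, which may change between steps. By Lemma \ref{lem:Xi}, it is enough to prove the theorem with $K_n$ of this form. Fix $k\le n$, and note that $\eps^2k^{2/3}\le1$.

\emph{Step 1: bounds on $E_k$.} The first $k$ Dirichlet eigenfunctions of $-d^2/dx^2$ on $[0,k^{2/3}]$ span a space on which $\|f\|_*^2\le Ck^{2/3}\|f\|^2$. By \eqref{eq:coercive} and the min-max principle,
\begin{align}\label{eq:airy size}
|\ai_j|\lesssim k^{2/3}\qquad\text{for all }j\le k .
\end{align}
Let $f\in E_k$ with $\|f\|=1$. Then $\|S_\beta f\|\lesssim k^{2/3}$, and \eqref{eq:coercive} gives $\|f\|_*^2\lesssim k^{2/3}$.

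We also need a weighted bound. For $M\ge1$ let $\chi:=\min(1+x,M)^{1/2}$. Then $\chi f$ and $\chi^2f$ lie in $L^*$, and
\[
\cQ(\chi f)=\langle S_\beta f,\chi^2f\rangle+\|\chi'f\|^2 .
\]
Also $\|\chi f\|^2\le\|\chi^2f\|\le\|\chi f\|_*$ and $|\chi'|\le\frac12$. So \eqref{eq:coercive} gives
\[
\tfrac12\|\chi f\|_*^2\le\big(C\Xi^8+\|S_\beta f\|\big)\|\chi f\|_*+\tfrac14,
\]
and hence $\|\chi f\|_*\lesssim k^{2/3}$. Writing $\chi f'=(\chi f)'-\chi'f$ and letting $M\to\infty$, we get
\begin{align}\label{eq:weighted}
\sum_j(j+1)e_j(f)\le\int_0^\infty\big((1+x)f'^2+(1+x)^2f^2\big)dx\lesssim k^{4/3}.
\end{align}

\emph{Step 2: the upper bound on $\ai_k-\xi_k$.} Let $s\ge\xi_k$, and take $f$ from Proposition \ref{prop:var}(b). Sum \eqref{eq:local} over all $j$. Using $\|f\|_*^2\lesssim k^{2/3}$, \eqref{eq:weighted} and $|s|k^{2/3}\le s^2+k^{4/3}$, we obtain
\begin{align}\label{eq:upper}
\ai_k-s\le\frac\eps\beta+K\big(\eps^{3/2}k^{2/3}+\eps^2k^{4/3}+\eps^2s^2\big)\qquad\text{for all }s\ge\xi_k .
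\end{align}
We claim that
\begin{align}\label{eq:xi size}
|\xi_k|\lesssim k^{2/3}.
\end{align}
By \eqref{eq:airy size} we may enlarge $K$ so that $|\ai_k|+1/\beta\le Kk^{2/3}$. Put $s=-4Kk^{2/3}$. If $\xi_k>s$, the claim follows from $\xi_k\le\ai_k$. If $\xi_k\le s$, then \eqref{eq:upper} gives
\[
4Kk^{2/3}\le3Kk^{2/3}+K\eps^2s^2,
\]
that is, $\eps^{-2}\le16K^2k^{2/3}$. The definition of $\Xi$ gives $|\xi_k|\le3\Xi\eps^{-2}$, so the claim holds in this case as well.

Now take $s=\xi_k$ in \eqref{eq:upper} and use \eqref{eq:xi size}. This gives
\begin{align*}
\ai_k-\xi_k-\frac\eps\beta\lesssim\eps^{3/2}k^{2/3}+\eps^2k^{4/3}.
\end{align*}

\emph{Step 3: the lower bound on $\ai_k-\xi_k$.} Let $\xi_k-1<s<\xi_k$ and $0<\delta<1$, and take $f$ from Proposition \ref{prop:var}(a). Then $\cQ(f)\le|s|+1$. So $\|f\|_*^2\lesssim k^{2/3}$ by \eqref{eq:coercive} and \eqref{eq:xi size}.

Put $L:=\lceil\eps^{-1/2}\rceil$. Then $\int_0^Lf^2\ge1-\eps^{1/2}\|f\|_*^2$. On $[L,\infty)$ we use $R_s\ge0$. On $[0,L]$ we use \eqref{eq:local} and drop the non-negative term $\eps^2(x+s)^2/4$. This gives
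\begin{align*}
\ai_k-s+\delta\ \ge\ \int_0^LR_sf^2\,dx\ &\ge\ \frac\eps\beta-\Big(\frac{\eps^{3/2}}\beta+7\,\Xi\big(\eps^{3/2}+\eps^2(|s|+L)\big)\Big)\|f\|_*^2\\
&\ge\ \frac\eps\beta-K\big(\eps^{3/2}k^{2/3}+\eps^2k^{4/3}\big),
\end{align*}
where we used $\eps^2L\le2\eps^{3/2}$ and $|s|\lesssim k^{2/3}$. Let $s\uparrow\xi_k$ and $\delta\downarrow0$. No constant depends on $k$ or $n$, so the proof is complete.
\end{proof}

\section{Proof of Theorem \ref{thm:optimal}}

\begin{proof}[Proof of Theorem \ref{thm:optimal}]
We keep the notation $\eps=N^{-1/3}$, and $\xi_k$ is as in \eqref{eq:main case}. Let $d_k:=\E\ai_k-\E\xi_k$. Every coupling has $\E|\ai_k-\xi_k|\ge d_k$, and by Theorem \ref{thm:dom} ours attains equality. This proves the first claim.

Put $v:=\eps k^{4/3}$. Since $\E K_n\le C$, Theorem \ref{thm:strong} gives
\begin{align*}
\Big|d_k-\frac\eps\beta\Big|\le C\eps\big(\sqrt v+v\big).
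\end{align*}
This proves the upper bound in \eqref{eq:order}. It also proves the lower bound when $v\le v_0$, for a small enough constant $v_0=v_0(\beta)>0$.

Suppose that $v>v_0$. It is then enough to show that $d_k\ge c\eps v$. The $k$-th min-max value of $\|f\|_*^2/\|f\|^2$ is one plus the modulus of the $k$-th zero of the Airy function, which is at least $ck^{2/3}$. So \eqref{eq:coercive} gives $\E\ai_k\le-ck^{2/3}+C$. Since $k>(v_0/\eps)^{3/4}$, for $n\ge n_0(\beta)$ we get
\[
\E\ai_k\le-c_1k^{2/3}
\]
with a constant $c_1=c_1(\beta)\in(0,1]$.

We now use the freedom in $\alpha$. Apply Theorem \ref{thm:dom} with $\alpha=(1-h)\sqrt N$, where $0<h\le\frac12$, and take expectations. As $\alpha+N/\alpha-2\sqrt N=\sqrt Nh^2/(1-h)$ and $\E\ai_k<0$, we obtain
\begin{align*}
\E\xi_k\le\frac{2h^2}{\eps^2}+(1-h)^{-1/3}\,\E\ai_k\le\frac{2h^2}{\eps^2}+\Big(1+\frac h3\Big)\E\ai_k .
\end{align*}
The choice $h=c_1\eps^2k^{2/3}/12$ gives $d_k\ge c_1^2\eps^2k^{4/3}/72=c_1^2\eps v/72$. This proves \eqref{eq:order}.

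Finally, Theorem \ref{thm:strong} shows that in our coupling
\[
\E\max_{k\le m_n}k^{1/3}|\ai_k-\xi_k|\le C\big(m_n^{1/3}n^{-1/3}+m_n^{5/3}n^{-2/3}\big),
\]
which tends to $0$ if $m_n=o(n^{2/5})$. In any coupling, and for $n\ge n_0$, the left side is at least $m_n^{1/3}d_{m_n}\ge c\,m_n^{5/3}n^{-2/3}$. This gives the converse.
\end{proof}

\begin{thebibliography}{99}

\bibitem{B23} J. Baslingker. Stochastic domination in beta ensembles. arXiv preprint, 2023.

\bibitem{B26} J. Baslingker. Optimal upper tail estimates for the edge eigenvalues of $\beta$-ensembles. arXiv:2610.11239, 2026.

\bibitem{BBBK} J. Baslingker, R. Basu, S. Bhattacharjee and M. Krishnapur. Optimal tail estimates in $\beta$-ensembles and applications to last passage percolation. arXiv:2405.12215, 2024.

\bibitem{Ca78} F. Calogero. Motion of poles and zeros of special solutions of nonlinear and linear partial differential equations and related ``solvable'' many-body problems. \emph{Nuovo Cimento B}, 43:177--241, 1978.

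\bibitem{DE02} I. Dumitriu and A. Edelman. Matrix models for beta ensembles. \emph{J. Math. Phys.}, 43:5830--5847, 2002.

\bibitem{ES07} A. Edelman and B. D. Sutton. From random matrices to stochastic operators. \emph{J. Stat. Phys.}, 127:1121--1165, 2007.

\bibitem{FT19} P. J. Forrester and A. K. Trinh. Optimal soft edge scaling variables for the Gaussian and Laguerre even $\beta$ ensembles. \emph{Nuclear Phys. B}, 938:621--639, 2019.

\bibitem{GH} A. Gonzalez and D. Holcomb. Preprint on the eigenvalue process of the stochastic Airy operator restricted to $[t,\infty)$.

\bibitem{Ho85} W. G. Hoover. Canonical dynamics: equilibrium phase-space distributions. \emph{Phys. Rev. A}, 31:1695--1697, 1985.

\bibitem{JM12} I. M. Johnstone and Z. Ma. Fast approach to the Tracy-Widom law at the edge of GOE and GUE. \emph{Ann. Appl. Probab.}, 22:1962--1988, 2012.

\bibitem{KL} C. Kipnis and C. Landim. \emph{Scaling Limits of Interacting Particle Systems}. Springer, 1999.

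\bibitem{Kw} H.-G. Kwak. Operator limits of random matrices: edge universality and sharp approximations. arXiv:2610.35808, 2026.

\bibitem{LP} G. Lambert and E. Paquette. Strong approximation of Gaussian $\beta$-ensemble characteristic polynomials: the edge regime and the stochastic Airy function. arXiv:2009.05003, 2020.

\bibitem{LR10} M. Ledoux and B. Rider. Small deviations for beta ensembles. \emph{Electron. J. Probab.}, 15:1319--1343, 2010.

\bibitem{LNT09} B. Leimkuhler, E. Noorizadeh and F. Theil. A gentle stochastic thermostat for molecular dynamics. \emph{J. Stat. Phys.}, 135:261--277, 2009.

\bibitem{No84} S. Nos\'e. A unified formulation of the constant temperature molecular dynamics methods. \emph{J. Chem. Phys.}, 81:511--519, 1984.

\bibitem{VP22} V. Pedreira. On stochastic ordering of the Tracy-Widom $\beta$ distributions (title paraphrased), 2022.

\bibitem{RRV11} J. A. Ram\'irez, B. Rider and B. Vir\'ag. Beta ensembles, stochastic Airy spectrum, and a diffusion. \emph{J. Amer. Math. Soc.}, 24:919--944, 2011.

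\bibitem{Sz} G. Szeg\H o. \emph{Orthogonal Polynomials}. American Mathematical Society, fourth edition, 1975.

\bibitem{Zh} C. Zhong. Large deviation principle for the Airy point process. arXiv preprint, 2024.

\end{thebibliography}
\end{document}
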